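# Simultaneous Inference and the Exact Efficiency Boundary in High-Dimensional Threshold Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when an unknown threshold makes inference on high-dimensional slope parameters less precise. We first construct a sample split that is estimated from all the data but, with probability approaching one, equals a split that does not depend on the errors. Debiasing the Lasso on this split gives confidence bands for all slopes with exact asymptotic coverage, uniformly over an $\ell_0$-ball and without an identification condition. Next, we show that the standard errors equal those of the known-threshold estimator once the ordered $t$-ratios of the threshold effect cross an explicit curve. Finally, we prove that the curve is exact, including its constants. Below it, in a Gaussian design, no uniformly normal procedure can be guaranteed to improve on discarding every observation whose regime is in doubt.

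**Keywords:** Debiased Lasso, Efficiency bounds, Simultaneous inference, Threshold models, Weak identification.

**JEL Codes:** C12, C13, C24.

# 1 Introduction

We study the regression

$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n,\tag{1.1}$$

in which $X_i\in\mathbb R^p$, the dimension $p$ may exceed $n$, and $\tau_0$ lies in a fixed interval $\mathbb T=[t_0,t_1]\subset(0,1)$. With $\alpha_0=(\beta_0',\delta_0')'$, the parameter space is

$$\mathcal P=\{(\alpha_0,\tau_0):|\alpha_0|_0\le s_0,\ \tau_0\in\mathbb T\}.$$

Lee et al. (2016) obtain oracle inequalities for the Lasso in this model. The main result of Li and Yan (2024, Theorems 3 and 4) is the asymptotic normality of one linear combination of $h$ debiased slopes. It requires $h^{3/2}s_0^2\bar s^2\log p=o(\sqrt n)$, where $\bar s$ is the row sparsity of the precision matrix, and a threshold effect that is either absent or fixed and identified. Li and Yan (revised) add an anchoring penalty and state that general shrinking effects remain outside their theory.

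In fixed dimension, Elliott and Müller (2014) show that plugging in an estimated break date distorts inference when the break is moderate, and they construct nearly optimal tests. Hansen (2000) and Yu and Phillips (2023) use Bonferroni-type intervals. For high-dimensional change points, Liu et al. (2024) test for and locate a change with debiased statistics. Cho et al. (2024) give simultaneous intervals for changes that exceed a large multiple of the detection rate.

Validity for effects of every size is easy to obtain if precision is ignored. Observations with $Q_i<t_0$ or $Q_i\ge t_1$ have a known regime, so one can debias on this *trimmed* sample. The loss can be large. In a standard design with $\mathbb T=[0.15,0.85]$ and $\tau_0=1/2$, trimming raises the asymptotic variance for a coordinate of $\delta_0$ from $4$ to $13.3$. We determine exactly when this loss can be avoided.

First, we obtain joint inference for as many as $(p\vee n)^2$ arbitrary contrasts, uniformly over $\mathcal P$ and with no sparsity condition on the precision matrix (Theorem 2). Second, when the precision matrix is approximately sparse, the same procedure attains the known-threshold variance whenever an explicit index $\rho$ is bounded below by a positive constant (Theorem 3). Third, for every configuration of effect sizes with $\rho$ bounded above by a negative constant, the trimmed variance is a worst-case lower bound (Theorem 4).

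The curve defining $\rho$ is not new. It is the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004). See Ingster et al. (2010) and Arias-Castro et al. (2011) for linear regression, and Xiang and Gao (2024) for sharp boundaries for mean changes. Our contribution is to show that this curve governs the precision of slope inference. The difficulty is that reaching the curve takes almost the whole sample, and so does reaching the known-threshold variance. Theorem 1 lets the same observations serve both purposes.

Several ingredients are borrowed. The debiasing weights follow Javanmard and Montanari (2014) and Athey et al. (2018), with a variance constraint adapted from Cai et al. (2021). Bootstrap bands for the debiased Lasso appear in Zhang and Cheng (2017). Screening on one subsample and testing on another follows Wasserman and Roeder (2009). Random cutoffs are used to make algorithms replicable by Impagliazzo et al. (2022).

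**Organization:** Section 2 defines the estimator and studies the estimated split. Section 3 presents the inference and efficiency results, and Section 4 concludes. The Appendix contains the proofs.

## Notation

We write $|a|_q$ for the $\ell_q$ norm, $|a|_0$ for the number of nonzero entries, $a^{(j)}$ for the $j$th entry, and $\|a\|_n=|a|_2/\sqrt n$. The $j$th unit vector is $e_j$. For a matrix, $\phi_{\min}$ is the smallest eigenvalue and $\|\cdot\|_\infty$ the largest absolute entry. Put

$$\ell=\log(p\vee n),\qquad [x]_B=x\mathbf 1\{|x|\le B\}.$$

Positive constants $c,C$ may change from line to line. "With probability approaching one" is abbreviated w.p.a.1.

# 2 The Debiased Lasso Estimator and the Sample Split

## 2.1 Lasso Estimation and Debiasing

The slopes in the two regimes are $\theta_-=\beta_0+\delta_0$ and $\theta_+=\beta_0$. A *contrast* is a unit vector $g=(g_\beta',g_\delta')'\in\mathbb R^{2p}$. It satisfies $g'\alpha_0=g_-'\theta_-+g_+'\theta_+$, where $g_-=g_\delta$ and $g_+=g_\beta-g_\delta$.

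Let $\lambda=A\sqrt{\ell/n}$ and $B=n^{1/4}\ell^{-2}$. For an index set $I$, define

$$\tilde\theta_I\in\arg\min_\theta\Big\{\frac1n\sum_{i\in I}(Y_i-X_i'\theta)^2+2\lambda|\theta|_1\Big\}.$$

For $u\in\mathbb R^p$, let $a(I,u)$ minimize $\|a\|_n$ over vectors $a\in\mathbb R^n$ that vanish outside $I$ and satisfy

$$\Big|\frac1n\sum_ia_iX_i-u\Big|_\infty\le\lambda,\qquad |a|_\infty\le B,\qquad\frac1n\sum_ia_i[X_i'u]_B\ge|u|_2^2-\lambda.\tag{2.1}$$

Set $a(I,u)=0$ if the program is infeasible. The debiased estimate is

$$\hat\theta(I,u)=u'\tilde\theta_I+\frac1n\sum_{i\in I}a_i(I,u)(Y_i-X_i'\tilde\theta_I).$$

A *split* is a pair $(I_-,I_+)$ of disjoint index sets. Let $a_g=a(I_-,g_-)+a(I_+,g_+)$, and let $\hat U_i$ be the Lasso residual from the set containing $i$. Define

$$\hat\psi_g=\hat\theta(I_-,g_-)+\hat\theta(I_+,g_+),\qquad\hat V_{fg}=\frac1n\sum_{i\in I_-\cup I_+}a_{f,i}a_{g,i}\hat U_i^2.\tag{2.2}$$

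Ratios with a zero denominator are set to zero.

## 2.2 Estimating the Split

Choose integers $K\to\infty$ with $K\ge3$ and $\log K=o(\log\ell)$. Every $K$th observation belongs to the *check sample*, and the others form the *main sample*. Independently of the data and of each other, draw

$$\zeta\sim\mathrm{Unif}[0,1],\qquad\xi\sim\mathrm{Unif}[\ell^{1/3},2\ell^{1/3}].$$

Let $q_k=(k+\zeta)/K$, $\varepsilon=\ell^{-1/10}$ and $r(h)=\sqrt{2\ell-4\log h}$. For each cell $[q_k,q_{k+1})$ that meets $\mathbb T$, put $\tau_{k-}=q_k\vee t_0$ and $\tau_{k+}=q_{k+1}\wedge t_1$, and carry out two steps.

**(i) Screening.** Apply (2.2) to the main-sample observations with $Q_i<\tau_{k-}$ and with $Q_i\ge\tau_{k+}$. For $g=e_{p+j}$, let $T_{kj}=\sqrt n\hat\psi_g/\hat V_{gg}^{1/2}$. For each $h\in\{1,2,4,\dots\}$ with $h\le\sqrt n$, set

$$\hat J_{kh}=\{j:|T_{kj}|>r(h)+\xi\},\qquad u_{kh}=\frac{\sum_{j\in\hat J_{kh}}\operatorname{sgn}(T_{kj})e_j}{h\vee|\hat J_{kh}|^{1/2}}.$$

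**(ii) Checking.** Let $S_{k-}$ and $S_{k+}$ be the check-sample observations with $Q_i$ in the strips $[q_k,q_k+K^{-2})$ and $[q_{k+1}-K^{-2},q_{k+1})$. Accept the cell if $\max_hH_{kh}>\ell^{1/5}$, where

$$H_{kh}=\sqrt n\{\hat\theta(S_{k-},\varepsilon u_{kh})-\hat\theta(S_{k+},\varepsilon u_{kh})\}.$$

If exactly one cell $k$ is accepted, set $(\hat\tau_-,\hat\tau_+)=(\tau_{k-},\tau_{k+})$. Otherwise set $(\hat\tau_-,\hat\tau_+)=(t_0,t_1)$.

The final estimator is (2.2) on the full-sample sets $\{i:Q_i<\hat\tau_-\}$ and $\{i:Q_i\ge\hat\tau_+\}$. It requires polynomially many convex programs and does not use $s_0$.

**Assumption 1.** *The vectors $(X_i,Q_i,U_i)$ are independent, and $Q_i\in[0,1]$. There are constants $c_1,C_1,\nu>0$ and $m>4$ such that the following hold for every $i$.*

*(i) $E|X_i'v|^m\le C_1$ for every unit vector $v$, and $\max_{i,j}|X_i^{(j)}|\le\bar B:=(n/\ell)^{1/4}$ w.p.a.1.*

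*(ii) For every interval $J\subset[0,1]$ of length $|J|$, $P(Q_i\in J)\le C_1|J|$ and $\phi_{\min}(E[X_iX_i'\mathbf 1\{Q_i\in J\}])\ge c_1|J|^\nu$.*

*(iii) $E[U_i|X_i,Q_i]=0$, $\sigma_i^2:=E[U_i^2|X_i,Q_i]\ge c_1$, and $E[|U_i|^m|X_i,Q_i]\le C_1$.*

*(iv) $s_0\ge1$, $s_0\ell=o(\sqrt n)$, and $\ell^8=o(n^{1-4/m})$.*

Throughout, $A$ is a sufficiently large constant depending only on these constants and $\mathbb T$.

Assumption 1 places no restriction on the size of $\delta_0$. It allows heteroskedasticity and dependence between $X_i$ and $Q_i$. For example, (ii) holds with $\nu=3$ when $X_i$ consists of an intercept, a uniform $Q_i$ and independent standard normal regressors, so kinks are covered.

Our conditions and those of Li and Yan (2024) are not nested. We lower their moment orders from 12 and 8 to any $m>4$, but impose the bounds on linear combinations of $X_i$ and conditionally for $U_i$. We also add (ii) and restrict $\log p$ more tightly, although every polynomial growth rate of $p$ is allowed.

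Let $\mathcal D$ be the $\sigma$-field generated by $\zeta$, $\xi$ and all $(X_i,Q_i)$.

**Theorem 1.** *Suppose that Assumption 1 holds. For each point of $\mathcal P$ there is a $\mathcal D$-measurable pair $(\bar\tau_-,\bar\tau_+)$ with $\bar\tau_-\le\tau_0\le\bar\tau_+$ such that*

$$\inf_{\mathcal P}P\{(\hat\tau_-,\hat\tau_+)=(\bar\tau_-,\bar\tau_+)\}\to1.$$

The pair $(\bar\tau_-,\bar\tau_+)$ depends on the unknown parameters but not on the realized errors. Conditionally on the design, the estimated split can therefore be treated as fixed, even when the threshold effect is barely detectable.

# 3 Uniform Inference and Efficiency

## 3.1 Simultaneous Inference

Let $\mathcal G$ be a deterministic set of $d\le e^{2\ell}$ contrasts, and let $\mathbf t$ have entries $\sqrt n(\hat\psi_g-g'\alpha_0)/\hat V_{gg}^{1/2}$, $g\in\mathcal G$. Given the data, draw $W^*\sim N(0,\hat\Gamma)$, where $\hat\Gamma$ is the correlation matrix of $\hat V$. Write $P^*$ for its law and $\hat c_\gamma$ for the $1-\gamma$ quantile of $|W^*|_\infty$.

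**Theorem 2.** *Suppose that Assumption 1 holds and that $s_0\ell\sqrt{\log(2d)}=o(\sqrt n)$. Then, uniformly over $\mathcal P$,*

$$\sup_{\text{rectangles }R}|P(\mathbf t\in R\mid\mathcal D)-P^*(W^*\in R)|=o_p(1).$$

*Furthermore, for each $\gamma\in(0,1)$,*

$$\sup_{\mathcal P}\Big|P\Big\{|\hat\psi_g-g'\alpha_0|\le\hat c_\gamma\sqrt{\hat V_{gg}/n}\ \text{ for all }g\in\mathcal G\Big\}-(1-\gamma)\Big|\to0,$$

*and $c\le\hat V_{gg}\le C$ for all $g\in\mathcal G$ w.p.a.1.*

For all $2p$ slopes, the sparsity requirement is $s_0\ell^{3/2}=o(\sqrt n)$. For one contrast, which may be dense, the limit is $N(0,1)$ under $s_0\ell=o(\sqrt n)$. The latter order cannot be improved in general. Already in the linear submodel, the minimax interval length for one slope has order $n^{-1/2}+s_0\log p/n$ when $s_0\le p^{1/2-c}$ and $s_0\log p\le cn$ (Cai and Guo, 2017).

## 3.2 The Efficiency Boundary

Let $\boldsymbol X_i=(X_i',X_i'\mathbf 1\{Q_i<\tau_0\})'$ and

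$$\Theta=\Big(\frac1n\sum_iE[\boldsymbol X_i\boldsymbol X_i']\Big)^{-1},\qquad V=\Theta\Big(\frac1n\sum_iE[\boldsymbol X_i\boldsymbol X_i'U_i^2]\Big)\Theta.$$

Thus $V$ is the usual sandwich variance when $\tau_0$ is known. Let $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ be the ordered population $t$-ratios $\sqrt n|\delta_0^{(j)}|/V_{p+j,p+j}^{1/2}$. Define

$$b(l)=\begin{cases}\sqrt{2\ell}-\sqrt{2\log l},&l\le e^{\ell/4},\\ \sqrt{\ell-2\log l},&l>e^{\ell/4},\end{cases}\qquad\rho(\delta_0,\tau_0)=\max_{1\le l\le|\delta_0|_0}\frac{\mu_{(l)}-b(l)}{\sqrt\ell},$$

with $\rho=-\infty$ if $\delta_0=0$.

Let $M(\tau)=n^{-1}\sum_iE[X_iX_i'\mathbf 1\{Q_i<\tau\}]$, and define $N(\tau)$ likewise with $Q_i\ge\tau$. When $\sigma_i^2\equiv\sigma^2$, the trimmed variance is

$$V_g^{\rm tr}=\sigma^2\{g_-'M(t_0)^{-1}g_-+g_+'N(t_1)^{-1}g_+\}.$$

### 3.2.1 Case I. Above the Boundary

Call a set of contrasts *regular* if $\lambda\max_g|\Theta g|_1\to0$. If the rows of $\Theta$ have at most $\bar s$ nonzero entries, then $\max_g|g|_0\,\bar s\ell=o(n)$ suffices.

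**Theorem 3.** *Suppose that Assumption 1 holds, and take any sequence in $\mathcal P$.*

*(i) If $\liminf\rho(\delta_0,\tau_0)>0$ and $\mathcal G\cup\{e_{p+j}:\delta_0^{(j)}\ne0\}$ is regular, then $\hat\tau_+-\hat\tau_-\le1/K$ w.p.a.1 and*

$$\max_{f,g\in\mathcal G}|\hat V_{fg}-f'Vg|=o_p(1).$$

*If $\sqrt{n/\ell}\,|\delta_0|_\infty\to\infty$, only $\mathcal G$ needs to be regular.*

*(ii) If $\sigma_i^2\equiv\sigma^2$, then $\hat V_{gg}\le V_g^{\rm tr}+o_p(1)$ uniformly in $g\in\mathcal G$, whatever the value of $\rho$.*

For example, suppose that $p\ge n$ and that $p^a$ coefficients change, each with $t$-ratio $\sqrt{2x\log p}$. The boundary is $x=(1-\sqrt a)^2$ for $a\le1/4$ and $x=1/2-a$ for $1/4<a<1/2$. One procedure adapts to all $a$ and to unequal effect sizes.

### 3.2.2 Case II. Below the Boundary

In the *Gaussian design*, observations are i.i.d., and $X_i\sim N(0,I_p)$, $Q_i\sim\mathrm{Unif}[0,1]$ and $U_i\sim N(0,1)$ are independent. Then

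$$g'Vg=\frac{|g_-|_2^2}{\tau_0}+\frac{|g_+|_2^2}{1-\tau_0},\qquad V_g^{\rm tr}=\frac{|g_-|_2^2}{t_0}+\frac{|g_+|_2^2}{1-t_1}.$$

Call possibly randomized statistics $(\tilde\psi,\tilde V)$, with $0<\tilde V<\infty$, *uniformly normal* if $\sqrt n(\tilde\psi-g'\alpha_0)/\tilde V^{1/2}\xrightarrow{d}N(0,1)$ along every sequence in $\mathcal P$. Say that $v_n$ is a *variance bound* along a parameter sequence if

$$\liminf E\sqrt{\tilde V/v_n}\ge1\quad\text{and}\quad\limsup P(\tilde V\le\kappa v_n)\le\sqrt\kappa\ \text{ for all }\kappa\in(0,1).$$

**Theorem 4.** *Consider the Gaussian design with $p\ge n$, $s_0\ell=o(\sqrt n)$ and $2|g|_0\le s_0$. Let $(\tilde\psi,\tilde V)$ be uniformly normal.*

*(i) Along every sequence with $|\alpha_0|_0+2|g|_0\le s_0$, $g'Vg$ is a variance bound.*

*(ii) Let $(\delta^*,\tau_0)$ be any sequence with $2|\delta^*|_0\le s_0$ and $\limsup\rho(\delta^*,\tau_0)<0$. The coordinates of $\delta^*$ can be rearranged into a vector $\delta_0$ such that $V_g^{\rm tr}$ is a variance bound along $\alpha_0=(-\tau_0\delta_0',\delta_0')'$.*

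*(iii) Suppose that $g_-=0$ or $g_+=0$, and let $\mathcal C$ be any interval for $g'\alpha_0$ with asymptotic coverage at least $1-\gamma$ uniformly over $\mathcal P$. In the setting of (ii), some rearrangement satisfies*

$$\liminf\frac{E|\mathcal C|}{\sqrt{V_g^{\rm tr}/n}}\ge2\{z\Phi(z)+\Phi'(z)\},\qquad z=\Phi^{-1}(1-\gamma).$$

By Theorems 3 and 4, the best guaranteed variance jumps from $V_g^{\rm tr}$ to $g'Vg$ at $\rho=0$, and our estimator attains both values. Part (iii) uses the argument of Pratt (1961) and does not require a normal $t$-ratio. At the 95% level, its bound is about 85% of the trimmed length.

Theorem 4 also shows that plug-in procedures cannot be uniformly normal over $\mathcal P$. Take $\delta^*=0$ and $g=e_{p+1}$. Whatever $\hat\tau\in\mathbb T$ is used, the ratio of the plug-in variance $1/\hat\tau+1/(1-\hat\tau)$ to $V_g^{\rm tr}$ is at most a constant below one.

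# 4 Conclusion

One estimator gives asymptotically exact simultaneous bands over the whole $\ell_0$-ball and attains the known-threshold variance down to the detection boundary. The matching lower bound is for the Gaussian design, and it is a worst case over $\beta_0$ and the positions of the effects. We do not determine the optimal variance when $\rho\to0$, although coverage holds there. Dependent data are not covered. The tuning sequences were chosen for the asymptotic argument, and we make no claim about finite-sample performance.

# 5 Appendix

We use the following known results.

**Bernstein and Efron–Stein inequalities** (Boucheron et al., 2013, Theorems 2.10 and 3.1). A sum of independent centered variables, each bounded by $D$, with total variance at most $v$, exceeds $\sqrt{2vy}+Dy/3$ in absolute value with probability at most $2e^{-y}$. For a function $F$ of independent variables, $\operatorname{Var}F\le\sum_iE(F-F^{(i)})_+^2$, where $F^{(i)}$ resamples the $i$th variable.

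**Gaussian approximation.** Let $W\sim N(0,\Gamma)$ in $\mathbb R^d$ have unit variances.

- (G1) Suppose that $\chi_i$ are independent and centered, $|\chi_i|_\infty\le D$, and $n^{-1/2}\sum_i\chi_i$ has covariance $\Gamma$. Its rectangle probabilities differ from those of $W$ by at most $C\{D^2\log^7(3dn)/n\}^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).
- (G2) Moving the faces of a rectangle by at most $x$ changes its probability under $W$ by at most $Cx\sqrt{\log(2d)}$ (Nazarov's inequality; ibid., Lemma A.1).
- (G3) Replacing $\Gamma$ by another covariance matrix $\tilde\Gamma$ changes rectangle probabilities by at most $C\|\tilde\Gamma-\Gamma\|_\infty^{1/2}\log(2d)$ (Chernozhukov et al., 2022, Proposition 2.1).

We argue along an arbitrary sequence in $\mathcal P$, which gives uniformity. With probability $1-2/K$, there is a cell $k_0$ with

$$q_{k_0}+K^{-2}\le\tau_0\le q_{k_0+1}-K^{-2}.$$

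In Sections 5.1–5.4 we condition on such a $\zeta$; all bounds are uniform in it. Every strip then lies within one regime. The three *reference splits* are the main-sample split at $k_0$, the full-sample split at $k_0$, and the trimmed split.

## 5.1 Preliminary Lemmas

A *subsample* is a set $I=\{i\in\mathcal N:Q_i\in J\}$ with a fixed index set $\mathcal N$ and interval $J$. Put $M_I=n^{-1}\sum_iE[X_iX_i'\mathbf 1\{i\in I\}]$. By Assumption 1(ii), for large $n$:

- $\phi_{\min}(M_I)\ge c_0>0$ for the sets in the reference splits;
- $\phi_{\min}(M_I)\ge cK^{-1-2\nu}\ge\varepsilon$ for the strips.

Let $C_0=\sqrt2(1\vee c_0^{-1})$. Assumption 1(iv) gives $nB^{-m}\to0$ and $s_0\lambda=o(\ell^{-1/2})$.

**Lemma 1.** *Let $|v_1|_2,|v_2|_2\le C_0$ and $B_1,B_2\in\{B,\bar B\}$, and let $\omega_i\equiv1$ or $\omega_i=\sigma_i^2$. With probability at least $1-2e^{-6\ell}$,*

$$\Big|\frac1n\sum_{i\in I}\omega_i[X_i'v_1]_{B_1}[X_i'v_2]_{B_2}-\frac1n\sum_iE[\omega_i(X_i'v_1)(X_i'v_2)\mathbf 1\{i\in I\}]\Big|\le\lambda.\tag{5.1}$$

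*Consider at most $e^{3\ell}$ fixed pairs $(I,u)$ with $|u|_2,|M_I^{-1}u|_2\le C_0$. W.p.a.1, for all of them, $\|n^{-1}\sum_{i\in I}X_iX_i'-M_I\|_\infty\le\lambda$, program (2.1) is feasible, and*

$$c(|u|_2^2-\lambda)\le\|a(I,u)\|_n\le(u'M_I^{-1}u+\lambda)^{1/2}.\tag{5.2}$$

*Proof of Lemma 1.* We have $|xy-[x]_{B_1}[y]_{B_2}|\le(|x|^m+|y|^m)B^{2-m}$, so truncation changes the mean by $O(n^{-1/2})$. The truncated summands have bounded variance and are at most $C\sqrt{n/\ell}$ in absolute value. Bernstein's inequality gives (5.1) for large $A$.

W.p.a.1, $[X_i^{(j)}]_{\bar B}=X_i^{(j)}$ for all $i,j$. A union bound in (5.1) then gives the Gram bound. It also shows that $a_i=[X_i'M_I^{-1}u]_B\mathbf 1\{i\in I\}$ satisfies (2.1) and the upper bound in (5.2), and that $n^{-1}\sum_{i\in I}[X_i'u]_B^2\le C$. The lower bound follows from the last constraint in (2.1) and the Cauchy–Schwarz inequality. □

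Put $\tilde U_i=[U_i]_B-E([U_i]_B|\mathcal D)$ and $\tilde\sigma_i^2=E(\tilde U_i^2|\mathcal D)$. Given $\mathcal D$, the $\tilde U_i$ are independent, bounded by $2B$, and have bounded fourth moments. Moreover, $\tilde\sigma_i^2=\sigma_i^2+O(B^{2-m})$. W.p.a.1, $\max_i|U_i|\le B$, and hence

$$|U-\tilde U|_2\le C\sqrt nB^{1-m}\le\ell^{-2}.\tag{5.3}$$

Call $w\in\mathbb R^n$ *admissible* if it is $\mathcal D$-measurable, $|w|_2\le C$ and $|w|_\infty\le CB/\sqrt n$. Write $\sigma(w)^2=\sum_iw_i^2\tilde\sigma_i^2$.

**Lemma 2.** *Let $\mathcal W$ consist of at most $e^{3\ell}$ admissible vectors. The following hold conditionally on $\mathcal D$.*

*(i) $P\{|w'\tilde U|>x\sigma(w)+C\ell^{-2}\}\le2e^{-x^2/2}$ for $w\in\mathcal W$ and $0\le x\le\ell$.*

*(ii) $E\max_{w,v\in\mathcal W}|\sum_iw_iv_i(\tilde U_i^2-\tilde\sigma_i^2)|=o(\ell^{-2})$.*

*(iii) If $F$ is a finite maximum of affine functions of $\tilde U$ whose slopes lie in the convex hull of $\pm\mathcal W$, then $\operatorname{Var}F\le C$.*

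*Proof of Lemma 2.* Since $|w_i\tilde U_i|\le C\ell^{-4}$, Bernstein's inequality gives (i). In (ii), the summands are bounded by $C\ell^{-8}$ and the variance by $CB^2/n$. A union bound and integration of the tail give $C(B\sqrt{\ell/n}+\ell^{-7})=o(\ell^{-2})$.

For (iii), let $w$ be a maximizing slope at $\tilde U$. Resampling $\tilde U_i$ lowers $F$ by at most $|w_i|$ times the size of the change. By Efron–Stein and convexity in $w$,

$$\operatorname{Var}F\le E\max_{w\in\mathcal W}\sum_iw_i^2(\tilde U_i^2+\tilde\sigma_i^2),$$

which is bounded by (ii). □

**Lemma 3.** *W.p.a.1, the following holds for every strip, with $\kappa=\varepsilon$, and every set in a reference split, with $\kappa=c_0$. If $\theta$ is the true slope on the set $I$, then $\sum_{i\in I}\{X_i'(\tilde\theta_I-\theta)\}^2\le Cs_0\ell/\kappa$. Whenever (2.1) is feasible,*

$$\big|\sqrt n\{\hat\theta(I,u)-u'\theta\}-n^{-1/2}a(I,u)'U\big|\le\frac{Cs_0\ell}{\kappa\sqrt n}.\tag{5.4}$$

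*Proof of Lemma 3.* W.p.a.1, $n^{-1}\sum_{i\in I}(X_i^{(j)})^2\le C$ and $|X_i^{(j)}\tilde U_i|/\sqrt n\le2\ell^{-2}$. Conditional Bernstein bounds and (5.3) give $|n^{-1}\sum_{i\in I}X_iU_i|_\infty\le\lambda/2$ for all $O(K)$ sets.

Put $\Delta=\tilde\theta_I-\theta$. Since $|\theta|_0\le s_0$, comparing the Lasso objective at $\tilde\theta_I$ and $\theta$ yields

$$\frac1n\sum_{i\in I}(X_i'\Delta)^2+\lambda|\Delta|_1\le4\lambda\sqrt{s_0}|\Delta|_2.$$

In particular, $|\Delta|_1^2\le16s_0|\Delta|_2^2$. By the Gram bound, the first term is at least $(\kappa-16s_0\lambda)|\Delta|_2^2\ge\kappa|\Delta|_2^2/2$. The left side is therefore at most $32s_0\lambda^2/\kappa$. Finally, the difference in (5.4) equals $\sqrt n(u-n^{-1}\sum_ia_iX_i)'\Delta$, whose absolute value is at most $\sqrt n\lambda|\Delta|_1$. □

**Lemma 4.** *Consider the reference splits and $f,g\in\mathcal G\cup\{e_{p+1},\dots,e_{2p}\}$. W.p.a.1, the vectors $w_g=a_g/\sqrt n$ are admissible, $c\le\sigma(w_g)\le C$, and, uniformly,*

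$$\sqrt n(\hat\psi_g-g'\alpha_0)=w_g'\tilde U+O\Big(\frac{s_0\ell}{\sqrt n}+\ell^{-2}\Big),\qquad\hat V_{fg}=\sum_iw_{f,i}w_{g,i}\tilde\sigma_i^2+o(\ell^{-2}).$$

*Proof of Lemma 4.* We have $|g_\pm|_2\le\sqrt2$ and $|g_-|_2^2+|g_+|_2^2\ge1/3$. The claims about $w_g$ thus follow from (5.2). The first expansion follows from (5.3) and (5.4). By Lemma 3 and (5.3),

$$\sum_iw_{g,i}^2(\hat U_i-\tilde U_i)^2\le CB^2s_0\ell/n=o(\ell^{-4}).$$

Lemma 2(ii) and the Cauchy–Schwarz inequality give the second expansion. □

## 5.2 Proof of Theorem 1

**Step 1. The checking statistics.** The vectors $u_{kh}$ have norm at most one and depend only on the main sample, $\zeta$ and $\xi$. Conditionally on these, Lemma 1 applies to the $O(K\ell)$ pairs $(S_{k\pm},\varepsilon u_{kh})$. Their programs are therefore feasible, with $\|a\|_n\le C$, w.p.a.1.

Now condition on $\mathcal D$ and the main-sample errors, and apply Lemma 2(i) to the check-sample errors with $x=\ell^{1/10}$. The two strips of a cell lie in different regimes only if $k=k_0$. Together with (5.3) and (5.4), this gives, w.p.a.1 and uniformly,

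$$H_{kh}=\varepsilon\sqrt n\,u_{kh}'\delta_0\mathbf 1\{k=k_0\}+O(\ell^{1/10}).\tag{5.5}$$

No cell other than $k_0$ is accepted. If $\delta_0=0$, none is accepted, and we take $(\bar\tau_-,\bar\tau_+)=(t_0,t_1)$. Otherwise, let $J_0$ be the support of $\delta_0$ and drop the index $k_0$.

**Step 2. A concentrated margin.** For the main-sample reference split, write

$$\varsigma_j=\sigma(w_{e_{p+j}}),\qquad Z_j=w_{e_{p+j}}'\tilde U/\varsigma_j,\qquad\bar T_j=\sqrt n\delta_0^{(j)}/\varsigma_j+Z_j.$$

By Lemmas 2 and 4, w.p.a.1, $\max_j|Z_j|\le C\sqrt\ell$ and $T_j=\{\bar T_j+o(1)\}\{1+o(\ell^{-2})\}$ uniformly. Hence, for $0\le x\le\ell$,

$$|\bar T_j|>x+1\ \Rightarrow\ |T_j|>x\ \Rightarrow\ \operatorname{sgn}(T_j)\bar T_j>x-1.\tag{5.6}$$

Let $\bar T_{(l)}$ be the $l$th largest of $|\bar T_j|$, $j\in J_0$, and define

$$\Lambda=\max_{l\le|J_0|}\{\bar T_{(l)}-r(l)\},\qquad F=\max_{\emptyset\ne J\subset J_0}\Big\{\frac1{|J|}\sum_{j\in J}|\bar T_j|-r(|J|)\Big\}.$$

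Then $\Lambda\le F\le\Lambda+2$, because

$$\frac1l\sum_{j\le l}\{r(j)-r(l)\}\le\frac2l\sum_{j\le l}\sqrt{\log(l/j)}\le2\sqrt{l^{-1}\log(l^l/l!)}\le2.$$

On the design event where the weights $w_{e_{p+j}}$ are admissible and $c\le\varsigma_j\le C$, put $\bar F=E(F|\mathcal D)$. Off this event, or for an excluded $\zeta$, put $\bar F=-\infty$. Lemma 2(iii) gives $|\Lambda-\bar F|\le\ell^{1/4}$ w.p.a.1. Since $\bar F$ does not depend on $\xi$,

$$P(|\bar F-\xi|\le3\ell^{1/4})\le6\ell^{-1/12}.$$

Define $(\bar\tau_-,\bar\tau_+)$ as $(\tau_{k_0-},\tau_{k_0+})$ if $\bar F>\xi$, and as $(t_0,t_1)$ otherwise. It remains to show that, w.p.a.1, the cell is rejected if $\Lambda<\xi-2\ell^{1/4}$ and accepted if $\Lambda>\xi+1$.

**Step 3. Rejection.** Suppose that $\Lambda<\xi-2\ell^{1/4}$. Then $\bar T_{(1)}\le C\sqrt\ell$, so $\sqrt n|\delta_0|_\infty\le C\sqrt\ell$. If $l=|\hat J_h\cap J_0|\ge1$, then (5.6) gives

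$$r(h)+\xi-1<\bar T_{(l)}<r(l)+\xi-2\ell^{1/4}.$$

Thus $4\log(h/l)=r(l)^2-r(h)^2\ge\sqrt\ell$. For every $h$, it follows that

$$|\sqrt n\,u_h'\delta_0|\le C\sqrt\ell\,l/h\le C\sqrt\ell\,e^{-\sqrt\ell/4}.$$

By (5.5), the cell is rejected.

**Step 4. Acceptance.** Call $j$ *noisy at $h$* if $|Z_j|>r(h)+\xi/2+1$. By Lemma 2(i), this has conditional probability at most $2h^2e^{-\ell}e^{-\xi^2/8}$. We have $p\le e^\ell$ and $s_0h\le e^\ell$. Markov's inequality and a union bound show that, w.p.a.1 and for all $h$, at most $h^2/\ell$ indices are noisy and at most $h/\ell$ of them lie in $J_0$.

Suppose that $\Lambda>\xi+1$, with the maximum attained at $l$. Take the dyadic $h\in[l,2l)$, which is at most $\sqrt n$ for large $n$. By (5.6), $|\hat J_h\cap J_0|\ge l>h/2$. Put $D=h\vee|\hat J_h|^{1/2}$. The number of non-noisy indices in $\hat J_h$ is at least $h/2-h/\ell$ if $D=h$, and at least $D^2-h^2/\ell$ otherwise. In both cases it is at least $D/4$.

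By (5.6), each such index satisfies

$$\operatorname{sgn}(T_j)\sqrt n\delta_0^{(j)}\ge\varsigma_j(\xi/2-2).$$

For a noisy index in $\hat J_h$, the left side is zero if $j\notin J_0$, and at least $-\varsigma_j|Z_j|\ge-C\sqrt\ell$ otherwise. Therefore

$$\sqrt n\,u_h'\delta_0\ge c\xi-C\ell^{-1/2}.$$

By (5.5), $H_{k_0h}\ge c\ell^{7/30}>\ell^{1/5}$ for large $n$, and the cell is accepted. □

## 5.3 Proof of Theorem 2

By Theorem 1, w.p.a.1 the final split is a reference split chosen in a $\mathcal D$-measurable way. For that split, put $Z_g=w_g'\tilde U/\sigma(w_g)$, and let $\Gamma$ be the conditional covariance matrix of $Z$. Lemmas 2 and 4 give the bounds on $\hat V_{gg}$ and, w.p.a.1,

$$|\mathbf t-Z|_\infty\le C\Big(\frac{s_0\ell}{\sqrt n}+\ell^{-3/2}\Big)=o\big(1/\sqrt{\log(2d)}\big),\qquad\|\hat\Gamma-\Gamma\|_\infty=o(\ell^{-2}).$$

Apply (G1) conditionally with $D=CB^2$, so that $D^2\log^7(3dn)/n=O(1/\ell)$. By (G2), the conditional rectangle probabilities of $\mathbf t$ are uniformly within $o_p(1)$ of those of $W\sim N(0,\Gamma)$. By (G3), so are those of $W^*$. This proves the first claim.

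The conditional law of $|W|_\infty$ is continuous. For any small $\eta>0$, w.p.a.1 $\hat c_\gamma$ lies between its $1-\gamma-\eta$ and $1-\gamma+\eta$ quantiles, which are $\mathcal D$-measurable. Coverage is therefore within $\eta+o(1)$ of $1-\gamma$. □

## 5.4 Proof of Theorem 3

**Lemma 5.** *For either reference split at $k_0$, and uniformly over $f,g$ in a regular subset of the contrasts in Lemma 4, $\sum_iw_{f,i}w_{g,i}\tilde\sigma_i^2=f'Vg+o_p(1)$.*

*Proof of Lemma 5.* Let $v_-=M(\tau_0)^{-1}g_-$ and $v_+=N(\tau_0)^{-1}g_+$. Block inversion gives $\Theta g=(v_+',v_-'-v_+')'$. Thus $\boldsymbol X_i'\Theta g$ equals $X_i'v_-$ or $X_i'v_+$ according to the regime, and $\lambda|v_\pm|_1\to0$ uniformly.

Put $a=a(I_-,g_-)$ and $a_i^*=[X_i'v_-]_B\mathbf 1\{Q_i<\tau_0\}$. By Assumption 1(i)–(ii) and Cauchy–Schwarz, $M_{I_-}-M(\tau_0)$ has operator norm $O(K^{-1/2})$. Lemma 1 therefore bounds both $\|a\|_n^2$ and $\|a^*\|_n^2$ by $g_-'v_-+o(1)$. From (2.1),

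$$\frac{a'a^*}n\ge g_-'v_--\lambda|v_-|_1-\frac1n\sum_iB|X_i'v_-|\mathbf 1\{|X_i'v_-|>B\}.$$

W.p.a.1, we may restrict the last indicator to $|X_i'v_-|\le\bar B|v_-|_1$. The summands then lie in $[0,\bar B^2|v_-|_1]$ and have means $O(B^{2-m})$. By Bernstein's inequality and a union bound, their average is $O(B^{2-m}+\lambda|v_-|_1)=o(1)$ uniformly, w.p.a.1.

Hence $\|a-a^*\|_n=o_p(1)$ uniformly. The other regime is treated in the same way. Replace the weights by their starred versions and $\tilde\sigma_i^2$ by $\sigma_i^2$, and apply (5.1) with $\omega_i=\sigma_i^2$. □

*Proof of Theorem 3.* Part (ii) follows from Theorem 1, Lemma 4 and (5.2), because the final sets contain the trimmed sets.

For (i), by Lemmas 4 and 5 and Steps 1 and 4 above, it suffices to show that $\Lambda\ge c\sqrt\ell$ w.p.a.1. If $\sqrt{n/\ell}|\delta_0|_\infty\to\infty$, this follows from $\Lambda\ge c\sqrt n|\delta_0|_\infty-C\sqrt\ell$.

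Now suppose that $\mu_{(l)}\ge b(l)+4\eta\sqrt\ell$ for some $l=l_n$ and a fixed $\eta\in(0,1)$. Put $N_*=l\wedge(e^{\ell/2}/l)$ and $h_*=l/N_*$. Substitution in the two cases defining $b$ gives

$$r(h_*)-\sqrt{2\log N_*}=b(l).\tag{5.7}$$

The eigenvalues of $V$ lie in $[c,C]$. Each row of its correlation matrix therefore has at most $C/\eta^2$ entries exceeding $\eta/2$ in absolute value. Among the $l$ largest effects, greedy selection gives $l'\ge c_\eta l$ indices with pairwise absolute correlations at most $\eta/2$, where $c_\eta\in(0,1]$. By Lemma 5, w.p.a.1 the corresponding $Z_j$ have absolute conditional correlations at most $\eta$, and

$$\sqrt n|\delta_0^{(j)}|/\varsigma_j\ge(1-o(1))\mu_{(l)}.$$

Form $\lfloor l'/N\rfloor$ disjoint groups of size $N=\lceil c_\eta N_*\rceil$. There are at least $1\vee(c_\eta h_*/4)$ groups. Call a group *successful* if

$$\max_{j\in\text{group}}\operatorname{sgn}(\delta_0^{(j)})Z_j\ge\sqrt{2(1-\eta)\log N}-\ell^{1/4}.$$

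By Slepian's inequality, the Gaussian analogue of this maximum stochastically dominates $\sqrt\eta W_0+\sqrt{1-\eta}\max_{j\le N}W_j$, with independent standard normal $W_j$. The variables $\max_{j\le N}W_j-\sqrt{2\log N}$, $N\ge1$, are tight. By (G1), each group is thus successful with conditional probability $1-o(1)$, uniformly. Markov's inequality shows that w.p.a.1 at least half of the groups are successful.

On that event, for some integer $l''\ge1\vee(c_\eta h_*/8)$,

$$\Lambda\ge(1-o(1))\{b(l)+4\eta\sqrt\ell\}+\sqrt{2(1-\eta)\log N}-\ell^{1/4}-r(l'').$$

Here $r(l'')\le r(h_*)+O(1)$, and $\sqrt{2(1-\eta)\log N}\ge\sqrt{2\log N_*}-\eta\sqrt{2\ell}-O(1)$. By (5.7), $\Lambda\ge2\eta\sqrt\ell$ w.p.a.1. □

## 5.5 Proof of Theorem 4

Here $\ell=\log p$. Let $P_0$ be the law of the data at $\alpha_0=0$.

**Lemma 6.** *In the setting of Theorem 4(ii), some mixture over rearrangements of $\delta^*$ has total variation distance $o(1)$ from $P_0$.*

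*Proof of Lemma 6.* The case $\delta^*=0$ is trivial. Otherwise, suppose that $\rho\le-\eta<0$. Take disjoint blocks of coordinates of sizes $N_l=\lfloor p/(l\ell)\rfloor$, $l\le|\delta^*|_0$. Their total size is at most $p$. Place the $l$th largest effect, in absolute value, uniformly in block $l$, independently over $l$.

Let $\bar\mu=\sqrt{n\tau_0(1-\tau_0)}\,\delta_0$ and $\pi_i=(\mathbf 1\{Q_i<\tau_0\}-\tau_0)/\sqrt{\tau_0(1-\tau_0)}$. Then $Y_i=X_i'v_i+U_i$ with $v_i=\pi_i\bar\mu/\sqrt n$.

Compare this with the model in which $(Y_i,Q_i)$ has its law under $P_0$ and $X_i|Y_i,Q_i\sim N(Y_iv_i,I_p)$. Given $Q_i$, the two laws of $(X_i,Y_i)$ are centered Gaussian with covariances

$$\begin{pmatrix}I_p&v_i\\v_i'&1+|v_i|_2^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}I_p+v_iv_i'&v_i\\v_i'&1\end{pmatrix}.$$

Both determinants equal one, and the Kullback–Leibler divergence is $|v_i|_2^4/2$. For the whole sample it is at most $C(s_0\ell)^2/n\to0$. By Pinsker's inequality, we may work in the second model.

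As in Ingster et al. (2010), we condition on the responses, and here also on the $Q_i$. Put

$$S^2=\frac1n\sum_i\pi_i^2Y_i^2\xrightarrow{p}1,\qquad W=\frac1{S\sqrt n}\sum_i\pi_iY_iX_i.$$

Under $P_0$, $W$ is conditionally $N(0,I_p)$. The mixture likelihood ratio is the product of the conditionally independent factors

$$L_l=\frac1{N_l}\sum_{j\in\text{block }l}\exp\big(\pm S\mu_{(l)}W^{(j)}-S^2\mu_{(l)}^2/2\big),$$

where the sign is that of the $l$th effect. W.p.a.1, $S^2\mu_{(l)}^2\le\kappa b(l)^2$ for all $l$ and a constant $\kappa<1$.

For $y\in[0,1]$, independent centered variables satisfy $E|\sum_j\chi_j|^{1+y}\le2\sum_jE|\chi_j|^{1+y}$ (von Bahr and Esseen, 1965). Also, $(\sqrt L-1)^2\le|L-1|^{1+y}$. With $a=\log l/\ell$, we obtain the conditional bound

$$E_0(\sqrt{L_l}-1)^2\le4N_l^{-y}e^{\kappa y(1+y)b(l)^2/2}\le\frac{8\ell}l\,p^{\,G},$$

where $G=a-y(1-a)+\kappa y(1+y)b(l)^2/(2\ell)$.

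If $a>1/4$, take $y=1$. Since $b(l)\ge\eta\sqrt\ell$, we get $G=-(1-\kappa)(1-2a)\le-(1-\kappa)\eta^2$. If $a\le1/4$, then

$$G=\{\sqrt a-y(1-\sqrt a)\}^2-(1-\kappa)y(1+y)(1-\sqrt a)^2.$$

Take $y_0=(1-\kappa)/8$ and $y=y_0\vee\{\sqrt a/(1-\sqrt a)\}$. This gives $G\le y_0^2-2y_0^2=-y_0^2$.

Squared Hellinger distance is subadditive over products, so its conditional value is at most $C\ell^2p^{-c}\to0$ w.p.a.1. The lemma follows. □

*Proof of Theorem 4.* **Step 1. Local alternatives.** We treat two base sequences together:

- the sequence in (i), with $\tau_-=\tau_+=\tau_0$;
- $\alpha_0=0$, with $(\tau_-,\tau_+)=(t_0,t_1)$.

Define

$$f_-=\frac{X'g_-\mathbf 1\{Q<\tau_-\}}{\tau_-},\qquad f_+=\frac{X'g_+\mathbf 1\{Q\ge\tau_+\}}{1-\tau_+},\qquad v_{n\pm}=Ef_\pm^2.$$

The sum $v_n=v_{n-}+v_{n+}$ equals $g'Vg$ or $V_g^{\rm tr}$, respectively. For either sign and any fixed $x$, adding $xf_\pm/\sqrt n$ to the regression function gives a point of $\mathcal P$ with threshold $\tau_\pm$. It shifts $g'\alpha_0$ by $xv_{n\pm}/\sqrt n$.

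**Step 2. An information inequality.** Let $Z_n$ be the $t$-ratio of $(\tilde\psi,\tilde V)$ at the base point. Put $R_n=\tilde V^{-1/2}$ and $S_{n\pm}=n^{-1/2}\sum_if_\pm(X_i,Q_i)U_i$. Every subsequence has a further subsequence along which $v_{n\pm}\to v_\pm$ and

$$(Z_n,R_n,S_{n-},S_{n+})\xrightarrow{d}(Z,R,S_-,S_+),\qquad R\in[0,\infty].$$

Here $Z\sim N(0,1)$, and $S_\pm\sim N(0,v_\pm)$ are independent of each other.

Fix a sign with $v_\pm>0$ and take $x>0$. The limiting likelihood ratio is $L_x=\exp(xS_\pm-x^2v_\pm/2)$. By Le Cam's third lemma and uniform normality, $Z-xv_\pm R$ is standard normal under the measure with density $L_x$. Hence $R<\infty$ almost surely, and taking means gives

$$v_\pm E[RL_x]=E[Z(L_x-1)/x].$$

As $x\downarrow0$, $(L_x-1)/x\to S_\pm$ in $L^2$. Fatou's lemma yields $v_\pm ER\le E[ZS_\pm]$. Summing over the signs with $v_\pm>0$ and applying Cauchy–Schwarz, we obtain $\sqrt{v_-+v_+}\,ER\le1$. Thus, for every fixed $D$,

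$$\limsup E\big[\sqrt{v_n/\tilde V}\wedge D\big]\le1.\tag{5.8}$$

Markov's inequality gives the second property of a variance bound. The first follows from Jensen's inequality and $1/y\ge1/(y\wedge D)-1/D$, on letting $D\to\infty$. This proves (i).

**Step 3. Transfer to nonzero effects.** By Lemma 6, (5.8) with $v_n=V_g^{\rm tr}$ holds under the mixture. It continues to hold for some $D=D_n\to\infty$ that grows slowly enough. For each $n$, choose a rearrangement whose expectation is at most the mixture average. Along this sequence (5.8) holds for every fixed $D$, which proves (ii).

For (iii), only one of $f_\pm$ is nonzero. The alternative with target $x\sqrt{V_g^{\rm tr}/n}$ has a log-likelihood ratio converging under $P_0$ to $N(-x^2/2,x^2)$. Uniform coverage and the Neyman–Pearson lemma give

$$\liminf P_0\Big\{x\sqrt{V_g^{\rm tr}/n}\in\mathcal C\Big\}\ge\Phi(z-|x|).$$

By Lemma 6, the same bound holds under the mixture. Integrate over $x$, using Fubini's theorem, Fatou's lemma and $\int\Phi(z-|x|)\,dx=2\{z\Phi(z)+\Phi'(z)\}$. Choosing the rearrangement with the largest expected length completes the proof. □
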